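# Attention Distortion Beyond White Quantization Noise: A Sharp Relative-Error Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bit allocation for the key-value (KV) cache requires a prediction of how quantization changes the attention output. Laus et al. derived one for symmetric errors that are independent across tokens and channels. Their remainder is additive and can overwhelm the prediction at long contexts, and they left dependent tokens as an open problem. We prove a distortion formula with *relative* error that allows correlated and biased errors. Its accuracy is governed by the smallest $\theta$ with $\Sigma\circ\Sigma\preceq\theta\Sigma$, where $\Sigma$ is the covariance of the logit errors and $\circ$ is the entrywise product. For a class that includes all symmetric log-concave errors, and for small $\theta$, the relative error is $O(\theta)$. The constant is independent of the context length, head dimension, attention weights and values. Conversely, for every covariance normalized so that one logit is exact, Gaussian errors force a worst-case relative error of at least $\theta/2$. For i.i.d. logit errors we also determine the optimal upper constants at every noise level.

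## I. Introduction

Classical quantizer design replaces the quantizer by additive noise and the distortion by a weighted sum of noise variances. Reverse waterfilling then distributes the bits [2]. When the receiver is linear, the output distortion is exactly a quadratic function of the error. When it is nonlinear, the allocation is only as reliable as the quadratic approximation.

In a transformer, the stored signal is the KV cache and the receiver is softmax attention. Laus, Mayrink Verdun, Wang, Calmon and Krahmer [1] showed that, under white quantization noise, the expected output distortion is a key term plus a value term plus a higher-order remainder. They used the first two terms to allocate bits.

Three questions remain. First, the leading terms are of order $1/T$ when attention is spread over $T$ tokens, while the remainder bound does not decrease with $T$. Second, the errors must be independent across tokens, and [1] asks for a characterization of the dependence or for guarantees under weaker assumptions. Third, the bound is informative only for small noise.

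This paper addresses all three.

- We prove a distortion formula with a relative error bound for correlated and biased errors (Theorem 1). It also applies under the hypotheses of [1]. There, for uniform attention and a flat query in dimension $d$, it improves the guarantee by a factor of order $d^2T$.
- We characterize the covariances for which the formula is uniformly accurate (Theorem 2). Exponential and power-law correlations cost only a constant factor, however slowly they decay. Nearest-neighbor noise shaping can destroy the approximation (Proposition 1).
- We give two-sided bounds at every noise level for Gaussian and for i.i.d. logit errors. The i.i.d. upper constants are optimal for each error law (Theorems 2 and 3).
- We deduce a near-optimality guarantee for reverse waterfilling with respect to the true distortion (Corollary 2).

## II. Related Work

### A. KV Cache Compression

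KIVI [3] and KVQuant [4] quantize cache entries with channel- or token-dependent scales. KVTC [5], RateQuant [6] and AATC [1] allocate bits by rate-distortion principles. Predictive codecs [7] also exploit dependence between tokens. We propose no new codec, but study the distortion measure on which such designs rest.

### B. Theoretical Analyses of Attention Error

The closest result is Theorem 1 of [1], restated in Section III. It extends the key-sensitivity calculation of QAQ [8], and we reuse its recentering of the values at the attention output. Calver [9] gives worst-case runtime bounds. Bhandari et al. [10] give a deterministic upper bound in which correlations enter through residual Gram matrices. Ruiz Williams [11] notes that correlated value errors can invalidate a diagonal surrogate.

Tuncer, Becker and Pfeil [12] and D'Alberto [13] observed that zero-mean logit noise inflates unnormalized attention weights. This *Jensen bias* is removed in [12] by subtracting the logarithm of the exponential moment. Our reweighting of the attention vector expresses their observation. To our knowledge, none of these works gives a two-sided relative estimate of the expected output distortion that is uniform over caches.

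### C. Moments of Self-Normalized Sums

Closed-form approximations to softmax moments appear in [14], [15]. The leading bias and variance of a self-normalized average are classical in importance sampling; see [16], [17]. The terms of our formula are of this delta-method type. Our contribution is the uniform error bound and its converse. The proof controls a function through its expected derivatives, an idea we take from Adamczak and Wolff [18].

## III. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{L^r}$ for moment norms, and $\preceq$ for the positive semidefinite order. The constants $C$, $c_0>0$ and those in $O(\cdot)$ are absolute, and $C$ may change between lines.

### A. Attention with a Quantized Cache

Fix one head, a query $q$ that absorbs the usual scale factor, and a cache $(k_i,v_i)_{i\le T}$. With output projection $W_O$, set

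$$a_i=\frac{e^{q^\top k_i}}{\sum_j e^{q^\top k_j}},\qquad o=\sum_i a_iv_iW_O,\qquad u_i=v_iW_O-o .$$

Quantization adds random errors $\delta k_i$ and $\delta v_i$. The *logit error* $\alpha_i$ is $q^\top\delta k_i$ plus any deterministic correction applied by the decoder. The projected value error is $\eta_i=\delta v_iW_O$. Then

$$\hat a_i=\frac{a_ie^{\alpha_i}}{\sum_j a_je^{\alpha_j}},\qquad D:=\mathbb E\|\hat o-o\|^2=\mathbb E\Big\|\sum_i\hat a_i(u_i+\eta_i)\Big\|^2. \tag{1}$$

Define three positive semidefinite $T\times T$ matrices by $\Sigma=\operatorname{Cov}(\alpha)$ and

$$U_{ij}=\langle u_i+\mathbb E\eta_i,\,u_j+\mathbb E\eta_j\rangle,\qquad \Gamma_{ij}=\mathbb E\langle\eta_i-\mathbb E\eta_i,\,\eta_j-\mathbb E\eta_j\rangle .$$

### B. The White-Noise Formula

**Definition 1 (White key errors).** The key errors are *white* if the entries $\delta k_{ic}$ are independent over tokens $i$ and channels $c$, are symmetric, have variance at most $\sigma_K^2$, and satisfy $|\delta k_{ic}|\le\kappa_0\sigma_K$ for some $\kappa_0\ge1$.

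Suppose also that no correction is applied, and that the value errors have independent symmetric entries of variance at most $\sigma_V^2$, independent of the key errors. With $A_0=\kappa_0\sigma_K\|q\|_1$, Theorem 1 of [1] states that

$$\Big|D-\sum_i a_i^2\big(\Sigma_{ii}\|u_i\|^2+\Gamma_{ii}\big)\Big|\le C\big(\|q\|^2\sigma_K^2+A_0^3\big)\|W_O\|^2\sigma_V^2+CA_0^4\max_i\|u_i\|^2. \tag{2}$$

## IV. A Distortion Formula for Correlated Quantization Errors

### A. Derivation of the Formula

**Assumption 1 (Value errors).** The family $(\eta_i)$ has finite second moments and is independent of $\alpha$.

**Assumption 2 (Logit errors).** We have $\alpha=\mu+\Phi X$, where $\mu$ and $\Phi$ are deterministic and $X\in\mathbb R^n$ is centered with identity covariance. For some $\kappa\ge1$, one of the following holds:

- **(B)** The coordinates of $X$ are independent and bounded by $\kappa$ in absolute value.
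- **(P)** $\operatorname{Var}f(X)\le\kappa^2\,\mathbb E\|\nabla f(X)\|^2$ for all smooth square-integrable $f$.

We call $X$ symmetric if $-X$ has the same law.

**Remark 1.** Case (B) covers bounded independent noise passed through any linear transform across tokens and channels. Case (P) requires no independence, and holds with $\kappa=1$ for Gaussian errors. By the recent resolution of the Kannan–Lovász–Simonovits conjecture [19], [20], every centered log-concave vector with identity covariance satisfies (P) with an absolute $\kappa$. Hence all log-concave key errors are covered, such as errors uniform on a lattice Voronoi cell. We use [19], [20] only for this inclusion. The means $\mu$ and $\mathbb E\eta_i$ are unrestricted, so they can represent discarded channels.

**Definition 2 (Effective noise level).** With $\inf\emptyset=\infty$, let

$$\theta=\inf\{t\ge0:\ \Sigma\circ\Sigma\preceq t\,\Sigma\}. \tag{3}$$

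Comparing diagonals gives $\Sigma_{ii}\le\theta$, and therefore $|\Sigma_{ij}|\le\theta$.

The formula uses the reweighted attention vector $p$, its softmax Jacobian $J$, and approximations $\bar a$ and $S$ to the mean and covariance of $\hat a$:

$$p_i=\frac{a_i\mathbb Ee^{\alpha_i}}{\sum_ja_j\mathbb Ee^{\alpha_j}},\quad J=\operatorname{diag}(p)-pp^\top,\quad \bar a=p-J\Sigma p,\quad S=J\Sigma J. \tag{4}$$

The predicted distortion is a sum of four nonnegative terms,

$$D_\star=\underbrace{\operatorname{tr}(SU)}_{D_K}+\underbrace{\bar a^\top\Gamma\bar a}_{D_V}+\underbrace{\bar a^\top U\bar a}_{D_B}+\underbrace{\operatorname{tr}(S\Gamma)}_{D_\times}. \tag{5}$$

**Theorem 1 (Relative attention distortion).** *Let Assumption 1 hold, together with one of the following:*

*(a) Assumption 2 holds, $X$ is symmetric, and $\omega:=\kappa^4\theta\le c_0$.*

*(b) Assumption 2 holds and $\omega:=\kappa^2\sqrt\theta\le c_0$.*

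*(c) The key errors are white and $\omega:=\sigma_K^2\max\{\|q\|^2,\kappa_0^2\|q\|_\infty^2\}\le1$.*

*Then, for every context length and every cache,*

$$|D-D_\star|\le C\,\omega\,D_\star. \tag{6}$$

*Proof sketch.* Each linear functional of $\hat a-p$ is a ratio $N/Z$ of exponential sums with $\mathbb EN=0$ and $\mathbb EZ=1$. Bounding Taylor remainders token by token loses the cancellation inside $N$. We instead bound $N$ through its expected derivatives in $X$. The squared norm of the $r$-th one is a quadratic form in the entrywise power $\Sigma^{\circ r}$, and (3) gives $\Sigma^{\circ r}\preceq\theta^{r-1}\Sigma$. Every higher-order term is thus a small multiple of the first-order term, even when that term is tiny. Appendix A contains the full proof.

Under natural conditions, (5) reduces to two terms.

**Corollary 1 (Two-term formula).** *In Theorem 1, suppose that $\mathbb Ee^{\alpha_i}$ is the same for all $i$, that $\mathbb E\eta_i=0$, and that $\Gamma_{ij}\ge0$ for all $i,j$. Then*

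$$|D-D_2|\le C\omega D_2,\qquad D_2:=\sum_{i,j}a_ia_j\big(\Sigma_{ij}\langle u_i,u_j\rangle+\Gamma_{ij}\big). \tag{7}$$

The first condition holds when the logit errors are identically distributed. It also holds after the correction of [12], which subtracts $\log\mathbb Ee^{\alpha_i}$ from each logit.

**Remark 2 (Comparison with the white-noise bound).** For white noise, $D_2$ is the prediction in (2). Take uniform attention, $\|u_i\|=1$, exact values, i.i.d. key errors of variance $\sigma_K^2$, and a query with $d\ge\kappa_0^2$ entries of equal magnitude. With $s=\|q\|^2\sigma_K^2\le1$, the prediction is $s/T$. The relative error guaranteed by (2) is $C\kappa_0^4d^2Ts$. Corollary 1 gives $Cs$.

### B. Sharpness and Large Noise

Softmax ignores a common shift, so we may replace $\alpha_i$ by $\alpha_i-\alpha_1$ and assume $\Sigma_{11}=0$. This multiplies $\theta$ by at most $9$ (Appendix C). The normalization is automatic when the first token is stored exactly, as in the experiments of [1].

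**Theorem 2 (Gaussian errors).** *Let $\alpha$ be Gaussian and let Assumption 1 hold.*

*(a) Whenever $\theta<\infty$, we have $e^{-C\theta}D_\star\le D\le e^{C\theta}D_\star$.*

*(b) Let $\Sigma\ne0$ be any covariance with $\Sigma_{11}=0$, and choose the means so that $\mathbb Ee^{\alpha_i}=1$. If $D\le KD_\star$ for all attention vectors and all exactly stored scalar values, then $K\ge1+\theta/2$.*

Together, Theorems 1 and 2 characterize the admissible dependence. Fix a normalized $\Sigma$, and take the worst relative error of (5) over all caches and all log-concave logit errors with covariance $\Sigma$ that are symmetric about their mean. This error is always at least $\theta/2$, and it is at most $C\theta$ once $\theta$ is below an absolute constant.

For i.i.d. logit errors, explicit constants are available without symmetry, boundedness or small noise.

**Theorem 3 (Optimal upper constants).** *Let the $\alpha_i$ be i.i.d. and nonconstant, with $\mathbb Ee^{3\alpha_1}$ and $\mathbb Ee^{-2\alpha_1}$ finite. Let Assumption 1 hold with centered value errors and diagonal $\Gamma$. Put*

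$$\xi=\frac{e^{\alpha_1}}{\mathbb Ee^{\alpha_1}},\quad m_t=\mathbb E\xi^t,\quad \nu=\operatorname{Var}\xi,\quad \gamma_+=\max\{0,\mathbb E(\xi-1)^3\},$$

*and let $\Lambda_K=\sum_ia_i^2\|u_i\|^2$ and $\Lambda_V=\sum_ia_i^2\Gamma_{ii}$. Then*

$$\frac{\nu^3}{(\nu+\gamma_+)^2}\Lambda_K+\frac{m_2^3}{m_3^2}\Lambda_V\ \le\ D\ \le\ \max\big\{\nu m_{-2},\,\mathbb E(1-\xi^{-1})^2\big\}\Lambda_K+m_2m_{-2}\Lambda_V. \tag{8}$$

*For each law of $\alpha_1$, neither coefficient on the right can be reduced in a bound valid for all $T$, caches and value errors.*

For Gaussian logit errors of variance $s$, the optimal coefficients are $e^{4s}-e^{3s}$ and $e^{4s}$. The prediction in (2) uses $s$ and $1$ in their place.

### C. Interpretation of the Formula

*a) Key, value and interaction terms.* The terms $D_K$ and $D_V$ extend those of [1] to pairs of tokens. The term $D_\times$ accounts for value errors that cancel under the mean attention weights but stop canceling when the weights fluctuate.

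*b) Bias term.* The term $D_B$ is needed even for white noise. Give one exact token weight $1/2$ and scalar value $0$. Give $n$ further tokens weight $1/(2n)$, exact value $1$, and i.i.d. symmetric bounded logit errors of variance $s>0$. Write $m>1$ for their common moment $\mathbb Ee^{\alpha_i}$. The prediction in (2) is $s/(16n)\to0$. By the law of large numbers and bounded convergence, however,

$$D\to\Big(\frac{m-1}{2(m+1)}\Big)^2>0 .$$

This is the Jensen bias of [12]. It shows that no relative bound holds for the prediction in (2) under the hypotheses of [1] alone.

*c) Token dependence.* For block-diagonal $\Sigma$, the number $\theta$ is the maximum over the blocks. Exactly stored tokens therefore leave it unchanged.

**Proposition 1.** *Let $s=\max_i\Sigma_{ii}$.*

*(a) If the correlation matrix of $\alpha$ has condition number $\chi<\infty$, then $s\le\theta\le\chi s$.*

*(b) Suppose $\Sigma_{ij}=s\,r(|i-j|)$, where $r$ is positive, nonincreasing and log-convex on $\{0,1,2,\dots\}$ with $r(0)=1$. Then $\theta\le4s$.*

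*(c) Suppose $\Sigma$ is $n\times n$ and tridiagonal, with diagonal entries $s$ and adjacent entries $-s/2$. Then*

$$\theta=\frac s2\cdot\frac{2+\cos\frac{\pi}{n+1}}{1-\cos\frac{\pi}{n+1}}\sim\frac{3sn^2}{\pi^2}.$$

Table I collects the consequences. Accuracy can survive arbitrarily long correlations and can fail for correlations of range one.

**Table I.** Worst-case relative error of (5) for symmetric errors, fixed $\kappa$ and small $s$.

| Logit errors across tokens | $\theta$ | Relative error |
|---|---|---|
| Uncorrelated | $s$ | $O(s)$ |
| Correlation $\rho^k$ at lag $k$, any $0<\rho<1$ | $\le4s$ | $O(s)$ |
| Correlation $(1+k)^{-\beta}$ at lag $k$, any $\beta>0$ | $\le4s$ | $O(s)$ |
| First differences of Gaussian white noise, plus one exact token | $\asymp sT^2$ | $\Omega(sT^2)$ |

## V. Bit Allocation via Waterfilling Under Token Dependence

Let an allocation $b$ give $b_c^K$ bits to key channel $c$ and $b_c^V$ bits to value channel $c$. Assume

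$$\operatorname{Cov}(\delta k_{ic},\delta k_{jc'})=\mathbf 1_{c=c'}\,P^K_{ij}\,(\sigma_c^K)^2\,2^{-2b_c^K},$$

and likewise for the values with $P^V$ and $\sigma_c^V$. The token correlation matrices $P^K$ and $P^V$ do not depend on $b$. Averaging (7) over a calibration set of queries and caches, denoted by an overline, gives

$$\overline{D_2}(b)=\sum_c w_c^K(\sigma_c^K)^22^{-2b_c^K}+\sum_c w_c^V(\sigma_c^V)^22^{-2b_c^V}, \tag{9}$$

$$w_c^K=\overline{q_c^2\sum_{i,j}a_ia_jP^K_{ij}\langle u_i,u_j\rangle},\qquad w_c^V=\|(W_O)_{c,:}\|^2\ \overline{a^\top P^Va}.$$

Token correlation changes only the nonnegative weights. Reverse waterfilling therefore still minimizes (9) over nonnegative real allocations with a given total. The weights of AATC [1] arise by dropping the token factors.

**Corollary 2 (Near-optimal allocation).** *Let $\mathcal B$ be a set of allocations. Suppose that Corollary 1 applies with $\omega\le\omega_0$ to every $b\in\mathcal B$ and every calibration sample, where $\omega_0$ is below an absolute constant. If $b^\star$ minimizes (9) over $\mathcal B$, then*

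$$\overline D(b^\star)\le(1+C\omega_0)\inf_{b\in\mathcal B}\overline D(b).$$

*Proof.* For every $b\in\mathcal B$, (7) gives

$$\overline D(b^\star)\le(1+C\omega_0)\overline{D_2}(b^\star)\le(1+C\omega_0)\overline{D_2}(b)\le\frac{1+C\omega_0}{1-C\omega_0}\,\overline D(b).\qquad\blacksquare$$

## VI. Limitations and Future Work

As in [1], we treat one head at one decode step, model quantization errors as random, and assume that key and value errors are independent of each other. The converse holds for every normalized covariance, but uses Gaussian errors. We do not know whether $\theta$ is necessary for each individual log-concave law. The constants in Theorems 1 and 2(a) are not optimized. We report no experiments, and measuring $\theta$ for deployed quantizers is a natural next step.

## Appendix

### A. Proof of Theorem 1

Write

$$g=\alpha-\mathbb E\alpha,\qquad \xi_i=\frac{e^{g_i}}{\mathbb Ee^{g_i}},\qquad Z=\sum_ip_i\xi_i,\qquad \bar g=\sum_ip_ig_i .$$

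Then $\hat a_i=p_i\xi_i/Z$ and $\mathbb E\bar g^2=p^\top\Sigma p\le\theta$. In each case $\theta\le\omega\le1$. In case (c), this holds because $\Sigma$ is diagonal and $\theta=\max_i\Sigma_{ii}$. If $\theta=0$, then $\hat a=p$ and (5) is exact, so assume $\theta>0$.

Step 1 reduces the theorem to two scalar estimates. Steps 2–4 prove them in cases (a) and (b), and Step 5 proves them in case (c).

**Step 1: Reduction to a scalar ratio.** For $x\in\mathbb R^T$ with $\sum_ix_i=0$, put $N=\sum_ix_i\xi_i$ and $\tau=(x^\top\Sigma x)^{1/2}$. We will show that

$$\mathbb E[N/Z]=-x^\top\Sigma p+O(\omega\tau),\qquad \mathbb E[N^2/Z^2]=\tau^2+O(\omega\tau^2). \tag{10}$$

To see that this suffices, take $z\in\mathbb R^T$ and $x=Jz$. Then $\sum_ix_i=0$, $\tau^2=z^\top Sz$, and

$$z^\top\hat a=z^\top p+N/Z.$$

By (10), the mean of this variable is $z^\top\bar a+O(\omega\tau)$. Its variance is $\tau^2+O(\omega\tau^2)$, since $(x^\top\Sigma p)^2\le\theta\tau^2$. Using $2|z^\top\bar a|\tau\le(z^\top\bar a)^2+\tau^2$, we obtain

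$$\mathbb E(z^\top\hat a)^2=(1+O(\omega))\,z^\top Mz,\qquad M:=\bar a\bar a^\top+S. \tag{11}$$

By (1), (5) and Assumption 1,

$$D=\operatorname{tr}\big(\mathbb E[\hat a\hat a^\top](U+\Gamma)\big),\qquad D_\star=\operatorname{tr}\big(M(U+\Gamma)\big).$$

Writing $U+\Gamma=\sum_lz_lz_l^\top$ and summing (11) over the vectors $z_l$ proves (6).

**Step 2: Expansion of the denominator.** Put $\delta=\kappa\sqrt\theta$, and choose $c_0$ so that $\delta\le1/24$. Let $\phi_i$ be the $i$-th row of $\Phi$. Then $g_i=\langle\phi_i,X\rangle$ and $\|\phi_i\|^2=\Sigma_{ii}\le\theta$.

For every unit vector $h$, we have $\mathbb Ee^{\langle h,X\rangle/\kappa}\le3$. Under (B), this follows from Hoeffding's lemma. Under (P), it follows from the standard bound $\mathbb Ee^{tf(X)}\le(2+\kappa t)/(2-\kappa t)$ for centered 1-Lipschitz $f$ and $0\le t<2/\kappa$ [21]. Hence $\mathbb Ee^{|g_i|/\delta}\le6$.

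Since $|e^y-1-y|\le y^2e^{|y|}$, we get $\|e^{g_i}-1-g_i\|_{L^8}\le C\delta^2$ and $1\le\mathbb Ee^{g_i}\le1+C\delta^2$. Consequently,

$$\|\xi_i-1\|_{L^8}\le C\delta,\qquad \|\xi_i-1-g_i\|_{L^8}\le C\delta^2,\qquad \|\xi_i^{-1}\|_{L^8}\le C .$$

By convexity, the same bounds hold with $(Z,\bar g)$ in place of $(\xi_i,g_i)$. Now use the identities

$$\frac1Z=1-(Z-1)+\frac{(Z-1)^2}{Z},\qquad \frac1{Z^2}=1-2(Z-1)+(Z-1)^2\Big(\frac1{Z^2}+\frac2Z\Big). \tag{12}$$

Hölder's inequality yields

$$\|Z^{-j}-1+j\bar g\|_{L^2}\le C\delta^2,\qquad j=1,2. \tag{13}$$

**Step 3: Expansion of the numerator.** The Schur product theorem states that entrywise products of positive semidefinite matrices are positive semidefinite. Multiplying $\theta\Sigma-\Sigma^{\circ2}\succeq0$ entrywise by powers of $\Sigma$ gives, by induction,

$$\Sigma^{\circ r}\preceq\theta^{r-1}\Sigma,\qquad r\ge1. \tag{14}$$

Regard $N$ as a function of $X$. Since $\nabla^r\xi_i=\xi_i\phi_i^{\otimes r}$ and $\mathbb E\xi_i=1$, we have $\mathbb EN=0$ and, for $r\ge1$,

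$$\|\mathbb E\nabla^rN\|^2=\Big\|\sum_ix_i\phi_i^{\otimes r}\Big\|^2=x^\top\Sigma^{\circ r}x\le\theta^{r-1}\tau^2 .$$

Define

$$L=\sum_ix_ig_i,\qquad Q=\tfrac12\sum_ix_i(g_i^2-\Sigma_{ii}).$$

All expected derivatives of $L$, including order zero, vanish except $\mathbb E\nabla L=\mathbb E\nabla N$. All those of $Q$ vanish except $\mathbb E\nabla^2Q=\mathbb E\nabla^2N$. Apply Lemma 1 below and sum geometric series of ratio $12\delta\le1/2$. This gives

$$\|N\|_{L^4}+\|L\|_{L^4}\le C\kappa\tau,\quad \|N-L\|_{L^4}+\|Q\|_{L^4}\le C\kappa\delta\tau,\quad \|N-L-Q\|_{L^4}\le C\kappa\delta^2\tau. \tag{15}$$

**Step 4: Moments of the ratio.** We have $\mathbb EL^2=\tau^2$, $\mathbb E[L\bar g]=x^\top\Sigma p$ and $\|\bar g\|_{L^2}\le\sqrt\theta\le\delta$. By (13) and (15),

$$\mathbb E[N/Z]=-\mathbb E[N\bar g]+O(\kappa\delta^2\tau)=-x^\top\Sigma p+O(\kappa\delta^2\tau).$$

Since $\kappa\delta^2\le\omega$, this is the first estimate in (10). For the second, (13) and (15) give

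$$\mathbb E[N^2/Z^2]=\mathbb EN^2-2\mathbb E[N^2\bar g]+O(\kappa^2\delta^2\tau^2).$$

Expand the two expectations as

$$\mathbb EN^2=\tau^2+2\mathbb E[LQ]+2\mathbb E[L(N-L-Q)]+\mathbb E(N-L)^2,$$

$$\mathbb E[N^2\bar g]=\mathbb E[L^2\bar g]+\mathbb E[(N-L)(N+L)\bar g].$$

By Hölder's inequality, (15) and $\kappa^2\delta^2=\kappa^4\theta$,

$$\mathbb E[N^2/Z^2]=\tau^2+2\mathbb E[LQ]-2\mathbb E[L^2\bar g]+O(\kappa^4\theta\tau^2).$$

In case (a), $LQ$ and $L^2\bar g$ are odd functions of $X$, so their expectations vanish. In case (b), both expectations are $O(\kappa^2\sqrt\theta\,\tau^2)$ by (15), and $\kappa^4\theta=\omega^2\le\omega$. This proves (10) in both cases.

**Step 5: White key errors.** Put $s_i=\Sigma_{ii}\le\omega$. Each summand $Y=q_c\delta k_{ic}$ of $g_i$ is symmetric and satisfies $Y^2\le\omega\le1$. For $|t|\le4$, therefore,

$$\log\mathbb Ee^{tY}=\log\mathbb E\cosh(tY)=\tfrac12t^2\,\mathbb EY^2+O(\omega\,\mathbb EY^2).$$

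Summing over channels, normalizing and exponentiating gives

$$\mathbb E\xi_i^t=1+\tfrac12t(t-1)s_i+O(\omega s_i),\qquad |t|\le4 .$$

Expanding powers now shows that:

- $\operatorname{Var}\xi_i$ and $\mathbb E(1-\xi_i^{-1})^2$ both equal $s_i+O(\omega s_i)$;
- $\mathbb E(\xi_i-1)^3$ and $\mathbb E(\xi_i-1)^4$ are $O(\omega s_i)$;
- $\mathbb E\xi_i^{-2}=1+O(\omega)$.

Lemma 2 below, with $t=1$, gives the second estimate in (10). For the first, (12) and independence yield

$$\mathbb E[N/Z]=-\sum_ix_ip_i\operatorname{Var}\xi_i+\mathbb E\big[(N/Z)(Z-1)^2\big].$$

The sum equals $x^\top\Sigma p+O(\omega\tau)$, because $\sum_i|x_i|p_is_i\le\tau\sqrt\omega$ by Cauchy–Schwarz. The last term has absolute value at most $\|N/Z\|_{L^2}\max_i\|\xi_i-1\|_{L^4}^2\le C\omega\tau$. ∎

It remains to prove the two lemmas used above.

**Lemma 1 (Expected-derivative bound).** *Let Assumption 2 hold with $\kappa\sqrt\theta\le1/24$. If $f$ is a polynomial in $X$ plus a linear combination of the $\xi_i$, then*

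$$\|f\|_{L^4}\le2\sum_{r\ge0}(12\kappa)^r\,\|\mathbb E\nabla^rf\| .$$

*Proof.* Put $A_r=\|\nabla^rf\|_{L^4}$. These numbers are finite by Step 2. Beyond the degree of the polynomial, $A_r$ is at most a fixed multiple of $\theta^{r/2}$. Hence $B:=\sum_r(12\kappa)^rA_r$ is finite.

Fix $r$ and let $F=\nabla^rf-\mathbb E\nabla^rf$. Under (P), put $R=\kappa\|\nabla F\|$. Under (B), put $R=(\sum_k\|F-F^{(k)}\|^2)^{1/2}$, where $F^{(k)}$ is obtained by independently resampling $X_k$. In both cases,

$$\mathbb E\|F\|^2\le\mathbb ER^2,\qquad \operatorname{Var}(\|F\|^2)\le4\,\mathbb E\big[\|F\|^2R^2\big].$$

Under (P), these follow by applying the assumed inequality to the coordinates of $F$ and to $\|F\|^2$. Under (B), apply the Efron–Stein inequality $\operatorname{Var}Y\le\sum_k\mathbb E(Y-Y^{(k)})_+^2$ [22, Theorem 3.1] to the same functions, and use $(\|F\|^2-\|F^{(k)}\|^2)_+\le2\|F\|\,\|F-F^{(k)}\|$. It follows that

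$$\|F\|_{L^4}^4=\operatorname{Var}(\|F\|^2)+(\mathbb E\|F\|^2)^2\le5\,\|F\|_{L^4}^2\|R\|_{L^4}^2 .$$

Next, $R\le\sum_{j\ge1}(2\kappa)^j\|\nabla^jF\|$ pointwise. This is immediate under (P). Under (B), expand the entire function $F$ in coordinate $k$, whose increment is at most $2\kappa$. Then use Minkowski's inequality in $k$ and $\sum_k\|\partial_k^jF\|^2\le\|\nabla^jF\|^2$. We conclude that

$$A_r\le\|\mathbb E\nabla^rf\|+\sqrt5\sum_{j\ge1}(2\kappa)^jA_{r+j}.$$

Multiply by $(12\kappa)^r$ and sum over $r$. Since $\sum_{j\ge1}6^{-j}=1/5$, we get

$$B\le\sum_r(12\kappa)^r\|\mathbb E\nabla^rf\|+B/\sqrt5 .$$

The claim follows from $A_0\le B<\infty$ and $1/\sqrt5<1/2$. ∎

**Lemma 2 (Independent weights).** *Let the $\xi_i$ be independent and positive, with mean one and finite moments of orders $3$ and $-2$. Put $\nu_i=\operatorname{Var}\xi_i$ and $\gamma_i=\mathbb E(\xi_i-1)^3$. Let $Z=\sum_ip_i\xi_i$ for a probability vector $p$, and let $N=\sum_ix_i\xi_i$ with $\sum_ix_i=0$. For every $t>0$,*

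$$\sum_ix_i^2\Big(\frac{3\nu_i}{t^2}-\frac{2(\nu_i+p_i\gamma_i)}{t^3}\Big)\le\mathbb E\frac{N^2}{Z^2}\le\max_j\mathbb E\frac{N^2}{\xi_j^2},$$

*and*

$$\mathbb E\frac{N^2}{\xi_j^2}=x_j^2\,\mathbb E(1-\xi_j^{-1})^2+\mathbb E[\xi_j^{-2}]\sum_{i\ne j}x_i^2\nu_i. \tag{16}$$

*Proof.* The tangent-line and Jensen inequalities for $y\mapsto y^{-2}$ give

$$3t^{-2}-2t^{-3}Z\le Z^{-2}\le\sum_jp_j\xi_j^{-2}. \tag{17}$$

Multiply by $N^2$ and take expectations, writing $N=\sum_ix_i(\xi_i-1)$. Independence gives $\mathbb EN^2=\sum_ix_i^2\nu_i$ and $\mathbb E[N^2Z]=\sum_ix_i^2(\nu_i+p_i\gamma_i)$. In $\mathbb E[N^2/\xi_j^2]$, each mixed term contains an independent centered factor $\xi_i-1$ with $i\ne j$ and therefore vanishes. This leaves (16). ∎

### B. Proof of Corollary 1

Here $p=a$ and $Ua=0$. Hence $JUJ=\operatorname{diag}(a)\,U\operatorname{diag}(a)$, and

$$D_K=\sum_{i,j}a_ia_j\Sigma_{ij}\langle u_i,u_j\rangle.$$

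Cauchy–Schwarz gives $\Sigma aa^\top\Sigma\preceq(a^\top\Sigma a)\Sigma\preceq\theta\Sigma$, so

$$D_B=\operatorname{tr}(\Sigma aa^\top\Sigma\,JUJ)\le\theta D_K .$$

Row $i$ of $J$ has $\ell_1$ norm at most $2a_i$. Therefore $|\bar a_i-a_i|\le2\theta a_i$ and $|S_{ij}|\le4\theta a_ia_j$. Since $\Gamma_{ij}\ge0$, we get $D_V+D_\times=(1+O(\theta))\,a^\top\Gamma a$. Thus $D_\star=(1+O(\theta))D_2$, and (7) follows from (6) and $\theta\le\omega\le1$. ∎

### C. Proof of Theorem 2

**Normalization.** Let $\phi_i'=\phi_i-\phi_1$. Since $\phi_1'=0$, it suffices to test (3) on vectors $x$ with $\sum_ix_i=0$. For such $x$, put $h=\sum_ix_i\phi_i=\sum_ix_i\phi_i'$. Then

$$\sum_ix_i(\phi_i')^{\otimes2}=\sum_ix_i\phi_i^{\otimes2}-h\otimes\phi_1-\phi_1\otimes h$$

has norm at most $3\sqrt\theta\,\|h\|$. The normalized errors thus have effective noise level at most $9\theta$.

**Part (a).** For $\theta$ below a small absolute constant, use Theorem 1(a) with $\kappa=1$. Above that constant, absolute factors and fixed powers of $1+\sqrt\theta$ can be absorbed into $e^{C\theta}$. As in Step 1, it suffices to compare $\mathbb E(z^\top\hat a)^2$ with $z^\top Mz$.

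Put $w_i=p_iz_i$, $\zeta=\sum_iw_i$, $H=\sum_iw_i\xi_i$ and $\rho=(\zeta^2+w^\top\Sigma w)^{1/2}$. Then $z^\top\hat a=H/Z$. The degree-$r$ Hermite component $H_r$ of $H$ has squared $L^2$ norm $w^\top\Sigma^{\circ r}w/r!$, with $H_0=\zeta$. Gaussian hypercontractivity states that $\|H\|_{L^4}^2\le\sum_r3^r\|H_r\|_{L^2}^2$ [23, Chapter 5]. By (14),

$$\rho^2\le\mathbb EH^2,\qquad \|H\|_{L^4}^2\le3e^{3\theta}\rho^2 .$$

Convexity and $\mathbb E\xi_i^t=e^{t(t-1)\Sigma_{ii}/2}$ give $\|Z^{\pm1}\|_{L^4}\le e^{5\theta/2}$. By Hölder's inequality,

$$\|H/Z\|_{L^2}\le\|H\|_{L^4}\|Z^{-1}\|_{L^4},\qquad \mathbb EH^2\le\|H/Z\|_{L^2}\|H\|_{L^4}\|Z\|_{L^4}.$$

Hence $e^{-C\theta}\rho\le\|H/Z\|_{L^2}\le e^{C\theta}\rho$.

Finally, let $y=\Phi^\top Jz$ and $\bar\phi=\Phi^\top p$, so that $\|\bar\phi\|\le\sqrt\theta$. The vectors $(\zeta,\,y+\zeta\bar\phi)$ and $(\zeta-\langle y,\bar\phi\rangle,\,y)$ have squared norms $\rho^2$ and $z^\top Mz$, respectively. Each is the image of $(\zeta,y)$ under a shear which, like its inverse, has operator norm at most $1+\sqrt\theta$. This proves (a).

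**Part (b).** Fix $x$ with $\sum_ix_i=0$, and take the scalar values $x_i/a_i$ with $W_O=1$. Then $p=a$, $o=0$, and

$$D=\mathbb E[N^2/Z^2],\qquad D_\star=x^\top\Sigma x+(x^\top\Sigma a)^2 .$$

Let $a\to e_1=(1,0,\dots,0)$ through positive probability vectors. The numerator $N$ does not depend on $a$, while $Z\to\xi_1=1$ and $\Sigma a\to0$. Fatou's lemma gives

$$K\,x^\top\Sigma x\ge\mathbb EN^2=\sum_{r\ge1}\frac{x^\top\Sigma^{\circ r}x}{r!}\ge x^\top\Sigma x+\tfrac12x^\top(\Sigma\circ\Sigma)x .$$

The first row and column of $\Sigma$ vanish, so the outer expressions do not involve $x_1$. The inequality between them therefore holds for every $x\in\mathbb R^T$. Thus $\Sigma\circ\Sigma\preceq2(K-1)\Sigma$. Since $\Sigma\ne0$, this forces $K>1$ and $\theta\le2(K-1)$. ∎

### D. Proof of Theorem 3

Here $p=a$ and

$$D=\mathbb E\Big\|\sum_i\hat a_iu_i\Big\|^2+\sum_ia_i^2\,\Gamma_{ii}\,\mathbb E[\xi_i^2/Z^2].$$

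For the first term, apply Lemma 2 to each coordinate of the vectors $a_iu_i$, which sum to zero. The choice $t=1+\gamma_+/\nu$ gives the lower coefficient $\nu/t^2$, and (16) gives the upper coefficient.

For the second term, multiply (17) by $\xi_i^2$. The expectation $\mathbb E[\xi_i^2/\xi_j^2]$ equals $1$ if $j=i$, and equals $m_2m_{-2}\ge1$ otherwise. This gives the upper coefficient. Also, $m_3\ge m_2^2\ge m_2$, so

$$\mathbb E[\xi_i^2Z]=a_im_3+(1-a_i)m_2\le m_3 .$$

The choice $t=m_3/m_2$ gives the lower coefficient.

For optimality of the key coefficient, take exact scalar values $x_i/a_i$ with $\sum_ix_i=0$, so that $\Lambda_K=\|x\|^2$. As $a\to e_1$, Fatou's lemma gives $\liminf D\ge\mathbb E[N^2/\xi_1^2]$. By (16), the ratio of this expectation to $\|x\|^2$ equals $\nu m_{-2}$ for $x=(0,1,-1)$. For $x=(1,-\frac1{T-1},\dots,-\frac1{T-1})$, it tends to $\mathbb E(1-\xi^{-1})^2$ as $T\to\infty$.

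For the value coefficient, set all values to zero and put value noise only on token $2$. Then $D/\Lambda_V=\mathbb E[\xi_2^2/Z^2]$, whose limit inferior as $a\to e_1$ is at least $m_2m_{-2}$. ∎

### E. Proof of Proposition 1

(a) The lower bound was noted after (3). Write $\Sigma=\Delta P\Delta$, where $P$ is the correlation matrix and $\Delta$ is diagonal with $\Delta^2\preceq sI$. Let $\lambda$ be the largest eigenvalue of $P$. The Schur product theorem gives $P\circ(\lambda I-P)\succeq0$, that is, $P\circ P\preceq\lambda I$. Hence

$$\Sigma\circ\Sigma=\Delta^2(P\circ P)\Delta^2\preceq s\lambda\Delta^2\preceq s\chi\,\Sigma .$$

(b) The function $y\mapsto4e^y-e^{2y}$ is positive, increasing and convex on $(-\infty,0]$. Composing it with $\log r$ shows that $h=4r-r^2$ is nonnegative, nonincreasing and convex. As in Pólya's criterion, summation by parts gives

$$h(k)=h(\infty)+\sum_{l\ge1}\big(h(l-1)-2h(l)+h(l+1)\big)(l-k)_+,$$

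with nonnegative coefficients. Each matrix $\big((l-|i-j|)_+\big)_{ij}$ is the Gram matrix of indicators of integer intervals of length $l$. Therefore $4s\Sigma-\Sigma\circ\Sigma=s^2\big(h(|i-j|)\big)_{ij}\succeq0$.

(c) Both matrices are diagonalized by the discrete sine basis. With $t_k=k\pi/(n+1)$ for $1\le k\le n$, the eigenvalues of $\Sigma$ are $s(1-\cos t_k)$ and those of $\Sigma\circ\Sigma$ are $\frac{s^2}{2}(2+\cos t_k)$. The ratio of the latter to the former is largest at $k=1$. ∎
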